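# Fitzpatrick functions of a subdifferential and summation by parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartz, Bauschke, Borwein, Reich and Wang proved that, for a convex, lower semicontinuous, and proper function $f$ on a real Banach space, the Fitzpatrick functions of order $n$ of $\partial f$ increase to $f(x)+f^*(x^*)$. Their argument rests on the maximal monotonicity of $\partial f$, on Rockafellar's integration theorem, and on a density theorem for subgradients. We give a short proof that uses none of these results. Approximate minimizers of $f$ plus equally spaced multiples of the squared norm are inserted into the definition, and the resulting sum telescopes to a difference of two values of the Moreau envelope. Rockafellar's theorems follow as corollaries, as does an $O(1/n)$ error bound on $\operatorname{dom}\partial f\times\operatorname{ran}\partial f$.

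**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 49J52, 52A41.

**Keywords:** Convex function, cyclic monotonicity, Ekeland's variational principle, Fitzpatrick function, Moreau envelope, subdifferential operator.

## 1 Introduction

Our setting is fixed once and for all:

$$X \text{ is a real Banach space, and } f\colon X\to\left]-\infty,+\infty\right] \text{ is convex, lower semicontinuous, and proper.} \tag{1}$$

The dual space is $X^*$, the pairing is $\langle\cdot,\cdot\rangle$, and $\operatorname{gra}A$ stands for the graph of an operator $A\colon X\to 2^{X^*}$. The following functions were introduced by Fitzpatrick [7] for $n=2$ and by Bartz, Bauschke, Borwein, Reich and Wang [2] in general.

**Definition 1.1** *For $A\colon X\to2^{X^*}$, an integer $n\ge2$, and $(x,x^*)\in X\times X^*$, put*

$$F_{A,n}(x,x^*)=\sup\Big(\langle a_1,x^*\rangle+\sum_{i=1}^{n-1}\langle a_{i+1}-a_i,a_i^*\rangle\Big), \tag{2}$$

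*where $a_n=x$ and the supremum runs over all* chains *$(a_1,a_1^*),\dots,(a_{n-1},a_{n-1}^*)$ of points of $\operatorname{gra}A$. Put also $F_{A,\infty}=\sup_{n\ge2}F_{A,n}$.*

Our subject is the main theorem of [2], which is Theorem 3.5 there.

**Theorem 1.2** *The following hold at every $(x,x^*)\in X\times X^*$.*

(i) $\langle x,x^*\rangle\le F_{\partial f,2}(x,x^*)\le F_{\partial f,3}(x,x^*)\le\cdots\le F_{\partial f,n}(x,x^*)\to F_{\partial f,\infty}(x,x^*)=f(x)+f^*(x^*)$.

(ii) *On $X^*\times X$, the conjugates $F^*_{\partial f,n}$ decrease pointwise to a convex function $h\colon X^*\times X\to\left]-\infty,+\infty\right]$, and*

$$h(x^*,x)\ge h^{**}(x^*,x)=F^*_{\partial f,\infty}(x^*,x)=f^*(x^*)+f(x). \tag{3}$$

If $X$ is not reflexive, $h^{**}$ may be formed by pairing $X^*\times X$ either with $X\times X^*$ or with its full dual $X^{**}\times X^*$. We prove (3) in both senses.

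The proof in [2] draws on three substantial results: the maximal monotonicity of $\partial f$ [15], the recovery of $f$ from $\partial f$ by Rockafellar's antiderivative [15], and the graphical density of $\operatorname{dom}\partial f$ in $\operatorname{dom}f$ [4]. The first now has short proofs, due among others to Marques Alves and Svaiter [13], Lassonde [12], and Ivanov and Zlateva [9]. The second carries most of the weight. It has been reproved by reduction to a line [16], by regularization [5, 18], by comparison of slopes [10], and, closest in spirit to this note, by constructing chains in $\operatorname{gra}\partial f$ directly [8, 11].

We show that the tools used in [9, 12] for the first result alone, together with one summation by parts, give all of Theorem 1.2. The material is arranged as follows.

① Section 2 collects the textbook facts that we need.

② Section 3 contains the proof. Its core is a lower bound for $F_{\partial f,n}(0,0)$ by a difference of two values of the Moreau envelope (Theorem 3.1). Remark 3.2 compares the argument with earlier ones and records what is borrowed.

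③ Section 4 derives Rockafellar's theorems (Corollary 4.1) and a rate of convergence on $\operatorname{dom}\partial f\times\operatorname{ran}\partial f$ (Corollary 4.2).

For unexplained notation, see [17].

## 2 Approximate minimizers

Three classical results are used without proof; see [6] for the first and [17, Chapter 2] for the others.

**Fact 2.1 (Ekeland)** *Let $g\colon X\to\left]-\infty,+\infty\right]$ be lower semicontinuous, proper, and bounded below, and let $\varepsilon>0$. Then some $a\in X$ satisfies $g(a)\le\inf g+\varepsilon$ and minimizes $g+\varepsilon\|\cdot-a\|$.*

**Fact 2.2 (sum rule)** *If $k\colon X\to\mathbb R$ is convex and continuous, then $\partial(f+k)=\partial f+\partial k$.*

**Fact 2.3 (Fenchel–Moreau)** *One has $f^{**}|_X=f$. In particular, $f$ has a continuous affine minorant.*

The next two observations are standard as well.

**Proposition 2.4** *Let $k\colon X\to\mathbb R$ be convex and continuous, with $f+k$ bounded below, and let $\varepsilon>0$. Then there is $(a,a^*)\in\operatorname{gra}\partial f$ such that*

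$$f(a)+k(a)\le\inf(f+k)+\varepsilon \tag{4}$$

*and*

$$(\forall y\in X)\quad\langle y-a,a^*\rangle\ge k(a)-k(y)-\varepsilon\|y-a\|. \tag{5}$$

*Proof.* Let $a$ be given by Fact 2.1 for $f+k$. By Fact 2.2, there is $a^*\in\partial f(a)$ with $-a^*\in\partial\big(k+\varepsilon\|\cdot-a\|\big)(a)$. This inclusion is (5). ■

From now on, we write

$$q=\tfrac12\|\cdot\|^2\quad\text{and}\quad(\forall t>0)\quad\varphi(t)=\inf(f+tq). \tag{6}$$

Thus $\varphi(t)$ is the value at the origin of the Moreau envelope of $f$ with parameter $1/t$.

**Proposition 2.5** *For every $t>0$, the function $f+tq$ is bounded below and has bounded sublevel sets. The function $\varphi$ is real-valued and nondecreasing, and*

$$\lim_{t\downarrow0}\varphi(t)=\inf f,\qquad\lim_{t\to+\infty}\varphi(t)=f(0), \tag{7}$$

*where either limit may be infinite.*

*Proof.* The first assertion holds because $f$ has a continuous affine minorant. Hence $\varphi$ is real-valued. Clearly $\varphi$ is nondecreasing, $\inf\varphi=\inf f$, and $\varphi\le f(0)$. Given a real number $r<f(0)$, lower semicontinuity provides $\rho>0$ such that $f>r$ wherever $q<\rho$. For $t>1$, it follows that $\varphi(t)\ge\min\{r,\varphi(1)+(t-1)\rho\}$, and this minimum is $r$ when $t$ is large. ■

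## 3 The limit of the Fitzpatrick functions

**Theorem 3.1** *For every integer $n\ge2$ and every $t>0$,*

$$\varphi(nt)-\varphi(t)\le F_{\partial f,n}(0,0)\le f(0)-\inf f. \tag{8}$$

*Proof.* Set $a_n=0$. Along any chain in $\operatorname{gra}\partial f$ we have $\langle a_{i+1}-a_i,a_i^*\rangle\le f(a_{i+1})-f(a_i)$. Summing gives the upper bound.

For the lower bound, take $\varepsilon\in\left]0,1\right]$. For each $i\in\{1,\dots,n-1\}$, let $(a_i,a_i^*)$ be given by Proposition 2.4 with $k=itq$. By (4), $f(a_i)+tq(a_i)\le\varphi(nt)+1$. Hence $\|a_i\|\le M$ for some $M$ independent of $\varepsilon$. Now use (5) with $y=a_{i+1}$ and sum by parts, recalling that $q(a_n)=0$:

$$F_{\partial f,n}(0,0)+2nM\varepsilon\ \ge\ \sum_{i=1}^{n-1}it\big(q(a_i)-q(a_{i+1})\big)\ =\ \sum_{i=1}^{n-1}tq(a_i). \tag{9}$$

By the definition of $\varphi$ and by (4),

$$\varphi\big((i+1)t\big)\ \le\ f(a_i)+itq(a_i)+tq(a_i)\ \le\ \varphi(it)+\varepsilon+tq(a_i). \tag{10}$$

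So the last sum in (9) is at least $\varphi(nt)-\varphi(t)-n\varepsilon$. Let $\varepsilon\downarrow0$. ■

*Proof of Theorem 1.2.* (i): Fix $(x,x^*)$ and set

$$g\colon y\mapsto f(x+y)-\langle x+y,x^*\rangle. \tag{11}$$

Then $\operatorname{gra}\partial g=\operatorname{gra}\partial f-(x,x^*)$. From (2) and the definition of $f^*$, we obtain

$$F_{\partial g,n}(0,0)=F_{\partial f,n}(x,x^*)-\langle x,x^*\rangle,\qquad g(0)-\inf g=f(x)+f^*(x^*)-\langle x,x^*\rangle. \tag{12}$$

We may therefore assume that $(x,x^*)=(0,0)$. The numbers $F_{\partial f,n}(0,0)$ are nonnegative by (8). They are nondecreasing in $n$, because repeating the first pair of a chain does not change its sum. Letting first $n\to+\infty$ and then $t\downarrow0$ in (8), we see from (7) that their limit is $f(0)-\inf f=f(0)+f^*(0)$.

(ii): By (i) and Fact 2.3, $F^*_{\partial f,\infty}(x^*,x)=f^*(x^*)+f(x)$. Conjugation reverses order, so on $X^*\times X$ the convex functions $F^*_{\partial f,n}$ decrease to a convex function $h\ge F^*_{\partial f,\infty}>-\infty$. Pair $X^*\times X$ with $X\times X^*$. By (2), $F_{\partial f,n}$ is a supremum of affine functions that are continuous for this pairing, so it equals its biconjugate. Consequently,

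$$h^*=\big(\inf_nF^*_{\partial f,n}\big)^*=\sup_nF_{\partial f,n}=F_{\partial f,\infty}. \tag{13}$$

One more conjugation gives (3). The pairing with $X^{**}\times X^*$ is treated in Proposition 3.3 below. ■

**Remark 3.2** Let us compare this proof with earlier work.

(i) The points of our chain are chosen independently of one another. There is no recursion, stopping rule, or estimate of the length of a path. No case distinction is needed when $f(x)$ or $f^*(x^*)$ is infinite. No density theorem is needed either, since the two limits in (7) take care of the two ends of the chain.

(ii) Adding a multiple of $q$, minimizing approximately, and applying the sum rule is the method by which maximal monotonicity is proved in [9, 12]; see also [13]. In [9] the multiple is also sent to $0$. The case $n=2$ of Theorem 3.1 is a quantitative form of that argument.

(iii) In Hilbert space, Bauschke, Singh and Wang [3, Lemma 7.2 and Theorem 7.3] sum (2) by parts and bound $F_{A,n}$ from below along a recursively defined chain of resolvent values. They combine this bound with Theorem 1.2(i), which they quote, to strengthen the Fenchel–Young inequality.

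(iv) Inequality (10) is a discrete form of the familiar formula for the derivative of the Moreau envelope with respect to its parameter; see [1, Section 3.1].

What we add is the use of the weights $t,2t,\dots,(n-1)t$ with a fixed centre, which makes (9) and (10) fit together. We are not aware of an earlier appearance of the lower bound in (8).

It remains to verify (3) for the second meaning of $h^{**}$. This step is needed only when $X$ is not reflexive.

**Proposition 3.3** *The lower semicontinuous hull of $h$ in the norm topology of $X^*\times X$ is $(x^*,x)\mapsto f^*(x^*)+f(x)$. Hence (3) also holds when $h^{**}$ is formed with the dual space $X^{**}\times X^*$.*

*Proof.* Take $(a,a^*)$ and $(b,b^*)$ in $\operatorname{gra}\partial f$. Considering only chains that start at $(b,b^*)$ and end at $(a,a^*)$, we get, for all $(y,y^*)\in X\times X^*$,

$$F_{\partial f,n+2}(y,y^*)\ge\langle b,y^*-b^*\rangle+F_{\partial f,n}(a,b^*)+\langle y-a,a^*\rangle. \tag{14}$$

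Thus $F^*_{\partial f,n+2}(a^*,b)\le\langle a,a^*\rangle+\langle b,b^*\rangle-F_{\partial f,n}(a,b^*)$, and Theorem 1.2(i) yields

$$h(a^*,b)\le\langle a,a^*\rangle-f(a)+\langle b,b^*\rangle-f^*(b^*)=f^*(a^*)+f(b). \tag{15}$$

Now let $(x,x^*)\in\operatorname{dom}f\times\operatorname{dom}f^*$ and $\varepsilon>0$. For $g$ as in (11), both $g(0)$ and $\inf g=-f^*(x^*)$ are finite. We apply Proposition 2.4 to $g$ twice.

With $k=\varepsilon\|\cdot\|$, (5) gives $(u,u^*)\in\operatorname{gra}\partial g$ such that $\|u^*\|\le2\varepsilon$ and, on taking $y=0$, $\langle u,u^*\rangle\le0$. Then $a^*=x^*+u^*$ belongs to $\partial f(x+u)$, and

$$f^*(a^*)=\langle x+u,u^*\rangle-g(u)\le f^*(x^*)+2\varepsilon\|x\|. \tag{16}$$

With $k=\|\cdot\|/\varepsilon$, (4) gives $v\in\operatorname{dom}\partial g$ such that $g(v)+\|v\|/\varepsilon\le g(0)+\varepsilon$. Then $b=x+v$ belongs to $\operatorname{dom}\partial f$, and

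$$\|v\|\le\varepsilon\big(g(0)-\inf g+\varepsilon\big),\qquad f(b)\le f(x)+\langle v,x^*\rangle+\varepsilon. \tag{17}$$

As $\varepsilon\downarrow0$, we have $(a^*,b)\to(x^*,x)$ in norm. By (15)–(17), the hull of $h$ is at most $f^*(x^*)+f(x)$ at $(x^*,x)$. This bound is trivial if $(x,x^*)\notin\operatorname{dom}f\times\operatorname{dom}f^*$.

Conversely, on $X^*\times X$ the hull dominates the biconjugate formed with $X^{**}\times X^*$. That in turn dominates the biconjugate formed with $X\times X^*$, which we have shown to be $f^*(x^*)+f(x)$. So all three functions coincide. ■

## 4 Rockafellar's theorems and a rate of convergence

Since the results of [15] have not been used, we may deduce them. The argument for (iii) below is Rockafellar's [14].

**Corollary 4.1 (Rockafellar)**

(i) *The operator $\partial f$ is maximal monotone.*

(ii) *If $(a,a^*)\in\operatorname{gra}\partial f$, then $f=f(a)+F_{\partial f,\infty}(\cdot,a^*)-\langle a,a^*\rangle$. Hence $\partial f$ determines $f$ up to an additive constant.*

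(iii) *If $A\colon X\to2^{X^*}$ is maximal cyclically monotone, then $A=\partial r$ for some convex, lower semicontinuous, and proper function $r$. Consequently, $F_{A,\infty}(x,x^*)=r(x)+r^*(x^*)$ on $X\times X^*$.*

*Proof.* (i): Monotonicity is clear. Suppose that $\langle x-a,x^*-a^*\rangle\ge0$ for all $(a,a^*)\in\operatorname{gra}\partial f$. By (11), we may assume that $(x,x^*)=(0,0)$. Then $F_{\partial f,2}(0,0)\le0$, so (8) gives $\varphi(2t)\le\varphi(t)$ for all $t>0$. Being nondecreasing, $\varphi$ is constant. By (7), $f(0)=\inf f$, that is, $0\in\partial f(0)$.

(ii): Substitute $f^*(a^*)=\langle a,a^*\rangle-f(a)$ in Theorem 1.2(i). Such a pair $(a,a^*)$ exists by Proposition 2.4 with $k=q$.

(iii): By maximality, $\operatorname{gra}A$ contains a point $(b,b^*)$. The function $r=F_{A,\infty}(\cdot,b^*)$ is a supremum of continuous affine functions. It is proper, because cyclic monotonicity gives $r(b)\le\langle b,b^*\rangle$. Appending a pair $(a,a^*)\in\operatorname{gra}A$ to each chain shows that $r(y)\ge r(a)+\langle y-a,a^*\rangle$ for all $y\in X$. Hence $\operatorname{gra}A\subset\operatorname{gra}\partial r$. Equality holds since $\partial r$ is cyclically monotone. Now apply Theorem 1.2(i) to $r$. ■

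Replacing $q$ by the norm gives an explicit error bound.

**Corollary 4.2** *Suppose that $u^*\in\partial f(x)$ and $x^*\in\partial f(u)$. Then, for every integer $n\ge2$,*

$$0\le f(x)+f^*(x^*)-F_{\partial f,n}(x,x^*)\le\frac{\|x-u\|\,\|x^*-u^*\|}{n}. \tag{18}$$

*Proof.* By (12), we may assume that $(x,x^*)=(0,0)$, so that $u$ minimizes $f$. The proof of Theorem 3.1 uses only the following properties of $q$: it is convex, continuous, and nonnegative, $q(0)=0$, and each $f+tq$ is bounded below with bounded sublevel sets. As $f$ is now bounded below, the norm has these properties too. Thus (8) holds with $\varphi$ replaced by $\psi(t)=\inf(f+t\|\cdot\|)$.

Let $t>\|u^*\|/n$. Then $\psi(nt)=f(0)$ because $u^*\in\partial f(0)$, while $\psi(t)\le\inf f+t\|u\|$. Therefore $0\le f(0)-\inf f-F_{\partial f,n}(0,0)\le t\|u\|$. Let $t\downarrow\|u^*\|/n$. ■

**Remark 4.3** If $X$ is a Hilbert space and $f=q$, the right side of (18) is $\|x-x^*\|^2/n$, and the exact error is $\|x-x^*\|^2/(2n)$ by [2, Example 4.4]. So the order $1/n$ cannot be improved in general.
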